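# Nonlinear least squares with random evaluations: the optimal convergence exponent for elliptic PDEs with separated inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery, from $n$ point values, of a linear quantity of interest of a diffusion problem in space dimension $q\ge2$. The coefficient is measurable and uniformly elliptic, and depends affinely on $d$ parameters. Each parameter acts in its own inclusion, and the inclusions are separated in proportion to their diameters. Polynomial methods converge like $\exp(-cn^{1/d})$, and we show that no fixed linear space has a better exponent on this class. We then prove that discrete least squares over a nonlinear family of rational functions, with independent uniform samples, converges in the uniform norm like $\exp(-c(n/\ln n)^{1/(2q-1)})$ with high probability, for every fixed $d$. The method does not use the geometry, and its sampling cost is linear in $d$ up to logarithmic factors. A lower bound for arbitrary points and reconstruction maps shows that the optimal worst-case exponent is $1/\min\{d,2q-1\}$. In the plane, the exponent therefore stops deteriorating at three inclusions. These results count evaluations only: the least-squares problem is nonconvex, and we do not bound the cost of solving it.

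**Keywords:** least squares, rational approximation, parametric and stochastic PDEs, random inclusions, optimal recovery.

**AMS classification:** 41A20, 41A25, 41A46, 41A63, 35J25, 65N15

## 1 Introduction

A standard test for numerical methods in uncertainty quantification is the parametric diffusion problem

$$-\operatorname{div}(a\nabla u)=f\ \text{ in } D\subset\mathbb R^q,\qquad u=0\ \text{ on }\partial D,\qquad a(x,y)=\bar a(x)+\sum_{j=1}^d y_j\psi_j(x). \tag{1}$$

The parameter $y$ ranges over $\Gamma:=[-1,1]^d$, which carries the uniform probability measure $\rho$, and

$$0<r\le a(x,y)\le R,\qquad x\in D,\ y\in\Gamma. \tag{2}$$

The solution $u(y)$ belongs to $X:=H^1_0(D)$, normed by $\|\nabla u\|_{L^2}$. One often needs only a quantity of interest $Q(y):=\ell(u(y))$, with $\ell\in X^*$. A non-intrusive method sees nothing but the values $Q(y^1),\dots,Q(y^n)$, each of which costs one PDE solve or one experiment. We ask how many values are needed when the parameters describe disjoint inclusions.

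**Definition 1.** *Fix $q\ge2$, $0<r<R$ and $0<\kappa\le1$. The class $\mathcal Q_d$ consists of the functions $Q$ obtained from (1)–(2) under the following assumptions. The set $D$ is bounded and open, $\bar a$ and the $\psi_j$ are measurable, and $\|f\|_{X^*},\|\ell\|_{X^*}\le1$. Each $\psi_j$ vanishes outside a set $D_j\subset D$ of positive measure, and*

$$\operatorname{dist}(D_i,D_j)\ge\kappa\operatorname{diam}(D_j),\qquad i\ne j. \tag{3}$$

Three groups of methods are relevant to this problem.

1. *Polynomial approximation.* Total degree spaces of dimension $m$ give errors $\exp(-cm^{1/d})$ for inclusion problems [2]. Chkifa, Cohen, Migliorati, Nobile and Tempone [1] deduced the rate $\exp(-cn^{1/(2d+1)})$ for least squares with uniform samples, and observed faster convergence with $n$ proportional to $m$. Weighted sampling [3, 4] attains $\exp(-cn^{1/d})$. Dimension-independent algebraic rates are known when the norms of the $\psi_j$ decay [5], which we do not assume.

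2. *Model reduction.* For certain piecewise constant coefficients, the solution manifold has much smaller widths than polynomial expansions suggest [6]. Multiple scattering expansions [7], hierarchical matrices [8] and optimal local spaces [9] exploit the low rank of interactions between distant regions. These techniques need access to the operator.

3. *Nonlinear fitting.* Reduced models can be fitted to output data by least squares [10], and general sampling bounds for nonlinear models are given in [11]. Related results concern recovery of a fixed elliptic solution operator from few right-hand sides [12], and identifiability of finite-dimensional analytic models from random measurements [13].

To our knowledge, no exponent better than $1/d$ was known for recovering the functions of $\mathcal Q_d$ from their values.

This paper determines the optimal exponent. We construct a family of rational functions, depending only on $d,q,\kappa,r,R$ and a resolution level. For each fixed $d$, the least-squares fit $w$ from uniform samples satisfies, with high probability,

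$$\|Q-w\|_{L^\infty(\Gamma)}\le C\exp\big(-c(n/\ln n)^{1/(2q-1)}\big)\qquad\text{for all }Q\in\mathcal Q_d. \tag{4}$$

Conversely, every reconstruction from $n$ prescribed points has worst-case error at least $\exp(-Cn^{1/\min\{d,2q-1\}}\ln n)$. Every linear space of dimension $n$ has worst-case error at least $\exp(-Cn^{1/d}\ln n)$. For $d\ge2q-1$ and small $\varepsilon\le d^{-2}$, the number of evaluations needed for uniform accuracy $\varepsilon$ on $\mathcal Q_d$ is

$$d\,(\ln(1/\varepsilon))^{2q-1},$$

up to powers of $\ln d$ and $\ln\ln(1/\varepsilon)$.

The planar example of [1] has eight discs and satisfies (3) with $\kappa=2/13$. There the exponent is $1/17$ in [1], $1/8$ for weighted polynomial least squares, and $1/3$ in (4). Our lower bounds hold for this geometry too, but they use finely structured coefficients inside the inclusions. We do not claim them for homogeneous discs.

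In §2 we assemble classical tools into a stability estimate for least squares over rational families. In §3 we apply it to inclusion problems and prove (4). In §4 we construct inclusions whose joint effect on $Q$ is a prescribed product of matrices. The lower bounds are deduced in §5.

## 2 Discrete least squares over rational families

Fix $s>1$ and $C_0\ge1$, and let $\mathcal O_s:=\{z\in\mathbb C^d:\max_j|z_j|\le s\}$. A function is called *admissible* if it is real on $\Gamma$, holomorphic near $\mathcal O_s$, and bounded by $C_0$ on $\mathcal O_s$. Constants in this section depend only on $s$ and $C_0$.

The first lemma combines the ray argument of Brudnyi and Ganzburg [14] with the two-constants theorem.

**Lemma 1.** *There is $0<c\le\ln2$ such that the following holds with $\theta:=c/\ln(2d)$. If $h$ is holomorphic and bounded by $1$ on $\mathcal O_s$, and $\rho\{|h|\le t\}\ge1/2$ for some $t>0$, then $\|h\|_{L^\infty(\Gamma)}\le t^\theta$.*

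**Proof:** We may assume $t<1$. Let $y$ be interior to $\Gamma$, with $h(y)\neq0$. Integration in polar coordinates around $y$ gives a point $y'\in\partial\Gamma$ for which the closed set

$$E:=\{x\in[0,1]:|h(y+x(y'-y))|\le t\}$$

has length $|E|\ge1/(2d)$. The function $v(\zeta):=-\ln|h(y+\zeta(y'-y))|$ is nonnegative and superharmonic in $\Omega:=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[0,1])<(s-1)/2\}$.

Let $g$ be the Green function of $\Omega$ and put $U(\zeta):=|E|^{-1}\int_E g(\zeta,x)\,dx$. Then $U(0)\ge c$. Since $g(\zeta,x)\le\ln(C/|\zeta-x|)$, we also have $U\le C\ln(2d)$. The maximum principle in $\Omega\setminus E$ gives

$$v\ge\frac{\ln(1/t)}{C\ln(2d)}\,U.$$

Evaluating at $\zeta=0$ proves the claim. ∎

Consider a list of $J$ pairs $(p_0,p_1)$ of real polynomials in $(y,\mathbf c)\in\mathbb R^d\times\mathbb R^m$, of degree at most $\Delta\ge1$ in $\mathbf c$. Let $V^0$ be a nonempty set of admissible functions of the form $p_1(\cdot,\mathbf c)/p_0(\cdot,\mathbf c)$, with denominators that do not vanish on $\Gamma$. Its closure $V$ in $C(\Gamma)$ is compact by Montel's theorem.

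Given independent samples $y^i$ with law $\rho$ and observations $z^i$, we define

$$w\in\operatorname*{argmin}_{v\in V}\sum_{i=1}^n|z^i-v(y^i)|^2,\qquad \|v\|_n^2:=\frac1n\sum_{i=1}^n|v(y^i)|^2. \tag{5}$$

**Theorem 1.** *If $n\ge C(m\ln(2\Delta)+\ln J)$, then with probability at least $1-8e^{-n/1024}$,*

$$\|v-v'\|_{L^\infty(\Gamma)}\le C\|v-v'\|_n^\theta\qquad\text{for all }v,v'\in V. \tag{6}$$

*On this event, if $Q$ is within uniform distance $e\le1$ of $V$ and $|z^i-Q(y^i)|\le\delta$ for all $i$, every solution of (5) satisfies $\|Q-w\|_{L^\infty(\Gamma)}\le C(e+\delta)^\theta$.*

**Proof:** Consider the sets $\{|v-v'|>t\}$, with $t>0$ rational and $v,v'$ in a countable dense subset of $V^0$. A given point belongs to such a set exactly when

$$(p_1p_0'-p_1'p_0)^2-t^2(p_0p_0')^2>0.$$

This inequality has degree at most $4\Delta+2$ in the $2m+1$ variables $(\mathbf c,\mathbf c',t)$. By Warren's bound on sign patterns, in the form given in [15], these sets cut out at most

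$$\Pi(n):=J^2\big(8\mathrm e(4\Delta+2)n/(2m+1)\big)^{2m+1}$$

subsets of any $n\ge2m+1$ points. The assumption on $n$ gives $\ln\Pi(n)\le n/1024$.

By the Vapnik–Chervonenkis inequality [16, Theorem 12.5], the empirical and true measures of all these sets differ by at most $1/4$, except with probability $8\Pi(n)\exp(-n/512)$. If $t>2\|v-v'\|_n$, the empirical measure of $\{|v-v'|>t\}$ is at most $1/4$, so its true measure is at most $1/2$. Lemma 1, applied to $(v-v')/(2C_0)$, gives (6) on the dense subset, hence on $V$.

Finally, if $v\in V$ is within distance $e$ of $Q$, minimality gives $\|w-v\|_n\le2(e+\delta)$, and we apply (6). ∎

## 3 Application to elliptic PDEs with separated inclusions

In this section constants depend only on $q,\kappa,r,R$. We give $X$ the energy inner product $\int\bar a\nabla u\cdot\nabla v$. For $A\subset D$, let $E_A:X\to L^2(A,\bar a\,dx)^q$ be the contraction $E_Av:=\nabla v|_A$.

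### 3.1 Interactions between separated sets

Iterating Caccioppoli's inequality, as in [8, 9], gives ranks of order $L^{q+1}$ at accuracy $e^{-L}$. We need the power $q-1$. We obtain it by comparing determinants, an idea used to count harmonic functions of polynomial growth; see [17].

**Lemma 2.** *Let $A,A'\subset D$ satisfy $0<\operatorname{diam}A\le C'\operatorname{dist}(A,A')$, and let $L\ge1$ be an integer. Then $E_AE_{A'}^*$ is within $e^{-L}$, in operator norm, of an operator of rank at most $CL^{q-1}$, where $C$ may also depend on $C'$.*

**Proof:** Rescale so that $\operatorname{dist}(A,A')=1$, and extend functions in $X$ by zero. Put $J:=6L$, $h:=1/(J+1)$ and

$$U_l:=\{x:\operatorname{dist}(x,A)<(l+1)h\},\qquad \mathcal E_l(w):=\int_{U_l\cap D}\bar a|\nabla w|^2,\qquad 0\le l\le J.$$

At least half of the $J$ shells $U_l\setminus U_{l-1}$ have volume at most $C/J$. For such a shell, let $\chi$ be a function of $\operatorname{dist}(\cdot,A)$ that decreases linearly from $1$ to $0$ across its middle third. Cover this middle third by grid cubes of side $\gamma h$. For small fixed $\gamma$, these cubes lie in the shell, and their number is at most an integer $N_0\le CJ^{q-1}$.

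A function $w$ in the range of $E_{A'}^*$ is orthogonal to $\chi^2w$. Hence $\mathcal E_{l-1}(w)\le4\int\bar aw^2|\nabla\chi|^2$. If $w$ has mean zero on each cube, Poincaré's inequality gives

$$\mathcal E_{l-1}(w)\le C\gamma^2\mathcal E_l(w)\le\tfrac14\mathcal E_l(w), \tag{7}$$

provided that $\gamma$ was chosen small enough.

Suppose that the distance from $E_AE_{A'}^*$ to the operators of rank less than $2N_0$ exceeds $\tau>0$. By the spectral theorem, the range of $E_{A'}^*$ contains a space $W$ of dimension $2N_0$ on which $\mathcal E_0$ is positive definite and $\mathcal E_0\ge\tau^2\mathcal E_J$.

The forms $\mathcal E_l$ increase with $l$. For each selected shell, (7) holds on a subspace of $W$ of dimension at least $N_0$. Taking determinants on $W$, we obtain

$$\tau^{4N_0}\le\det\mathcal E_0/\det\mathcal E_J\le4^{-N_0J/2}.$$

Thus $\tau\le2^{-J/4}<e^{-L}$. ∎

To avoid a cost quadratic in $d$, we group the inclusions by a semi-separated pair decomposition. We recall the construction from [18]. Write $D_I:=\bigcup_{i\in I}D_i$.

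**Lemma 3.** *Under (3), the pairs $(i,j)$ with $i\ne j$ can be partitioned into product sets $I\times I'$ such that*

$$\min\{\operatorname{diam}D_I,\operatorname{diam}D_{I'}\}\le C\operatorname{dist}(D_I,D_{I'}),\qquad \sum(\#I+\#I')\le Cd\ln^2(2d).$$

**Proof:** Choose $x_i\in D_i$. For $i\ne j$, (3) gives $\operatorname{diam}D_i\le|x_i-x_j|/\kappa$ and $|x_i-x_j|\le(1+2/\kappa)\operatorname{dist}(D_i,D_j)$. It therefore suffices to prove the statement for the points $x_i$.

Let $c_q$ be a number of balls of radius $1/2$ that suffices to cover a ball of radius $3$. If $d\le2c_q$, use singletons. Otherwise, take a smallest closed ball $B(x,t)$ containing at least $d/(2c_q)$ points. Then $B(x,3t)$ contains fewer than $d/2$ points. Consequently, some shell of width $t/d$ between the radii $t$ and $2t$ is empty. Let $I$ index the points enclosed by this shell.

The pairs between $I$ and the exterior of $B(x,3t)$ form one block with the required separation. The other pairs between $I$ and its complement have distances in $[t/d,6t]$. Group them according to the largest two dyadic cubes of equal size, with disjoint closures, that contain the two points. These blocks have the required separation, and each point occurs in at most $C\ln(2d)$ of them.

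Add the transposed blocks, and repeat the construction inside $I$ and inside its complement. Since $d/(2c_q)\le\#I\le d/2$, the recursion has depth at most $C\ln(2d)$. ∎

### 3.2 Approximation by rational functions

Put $\vartheta:=(R-r)/(R+r)$ and fix $1<s<s'<1/\vartheta$. Let $C_0$ and the integer $C_1$ be large constants. For an integer $L\ge\max\{2,\ln^2(2d)\}$, set $N:=C_1L^{q-1}$ and $S:=C_1dN^2L$. We consider the functions

$$v(y)=c_0-\mathbf b^T\mathbf T(y)\big(\mathbf I+\mathbf U\mathbf V\mathbf T(y)\big)^{-1}\mathbf b', \tag{8}$$

with the following real parameters:

- a number $c_0$ and vectors $\mathbf b,\mathbf b'\in\mathbb R^{dN}$;
- a matrix $\mathbf T(y)=\operatorname{diag}(\mathbf T_1(y_1),\dots,\mathbf T_d(y_d))$, whose blocks are $N\times N$ matrix polynomials of degree at most $C_1L$;
- matrices $\mathbf U\in\mathbb R^{dN\times S}$ and $\mathbf V\in\mathbb R^{S\times dN}$, with at most $S$ nonzero entries each.

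Let $V_L$ be the closure in $C(\Gamma)$ of the admissible functions (8) for which the inverse exists throughout $\mathcal O_s$. As in multiple scattering theory [7], $\mathbf T_j$ represents the response of one inclusion and $\mathbf U\mathbf V$ the coupling between inclusions.

**Proposition 1.** *For suitable $C_0,C_1$, every $Q\in\mathcal Q_d$ is within uniform distance $e^{-L}$ of $V_L$.*

**Proof:** Let $E:=E_{D_1\cup\dots\cup D_d}$ and $\mathcal K:=EE^*$. Let $\mathcal M(z)$ denote multiplication by $\sum_jz_j\psi_j/\bar a$. By (2), $\|\mathcal M(z)\|\le\vartheta\max_j|z_j|$. The operator of (1) is $I+E^*\mathcal ME$, and therefore

$$Q(z)=c_0-\big\langle b,\mathcal M(z)(I+\mathcal K\mathcal M(z))^{-1}b'\big\rangle. \tag{9}$$

Here $b$ and $b'$ are the images under $E$ of the Riesz representatives of $\ell$ and $f$, and $|c_0|,\|b\|^2,\|b'\|^2\le1/r$.

Write $\mathcal K=\mathcal K_0+\mathcal K_1$, where $\mathcal K_0$ is the block diagonal part with respect to the inclusions. Let $\tau:=e^{-C_2L}$, with $C_2$ a large integer fixed before $C_1$.

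Apply Lemma 2 at accuracy $\tau$ to each block row of $\mathcal K_1$. This gives a block diagonal orthogonal projection $\Pi$, with blocks of rank at most $N$, such that

$$\Pi b=b,\qquad\Pi b'=b',\qquad\|\mathcal K_1-\Pi\mathcal K_1\Pi\|\le2\sqrt d\,\tau.$$

Next apply Lemma 2 to each block $I\times I'$ of Lemma 3, or to its adjoint, and compress the resulting operator by $\Pi$. Each compressed block has rank at most $N$, so it is a product of two matrices with $N^2(\#I+\#I')$ entries in all. Summing the blocks gives an operator $\mathcal G=\Pi\mathcal G\Pi$ with

$$\|\mathcal K_1-\mathcal G\|\le3d^2\tau.$$

Since $L\ge\ln^2(2d)$, the matrix of $\mathcal G$ on the range of $\Pi$ has the form $\mathbf U\mathbf V$ required in (8), after padding with zeros.

For large $C_2$, the operator $I+(\mathcal K_0+\mathcal G)\mathcal M$ has a uniformly bounded inverse on $\mathcal O_s$. Replacing $\mathcal K$ by $\mathcal K_0+\mathcal G$ changes (9) by at most $Cd^2\tau$ there. With $\mathcal T:=\mathcal M(I+\mathcal K_0\mathcal M)^{-1}$, we have

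$$I+(\mathcal K_0+\mathcal G)\mathcal M=(I+\mathcal G\mathcal T)(I+\mathcal K_0\mathcal M).$$

Thus $I+\mathcal G\mathcal T$ has a uniformly bounded inverse too. It preserves the range of $\Pi$, so the modified function (9) has the form (8) with $\mathbf T=\Pi\mathcal T\Pi$.

The $j$-th block of $\mathbf T$ depends only on $z_j$, and is holomorphic and bounded for $|z_j|\le s'$. Truncating its Taylor series at degree $C_1L$ changes it by at most $\tau$ for $|z_j|\le s$. The resulting function is within $Cd^2\tau\le e^{-L}$ of $Q$ on $\mathcal O_s$. In particular it is admissible for large $C_0$. ∎

### 3.3 Convergence of the discrete least-squares approximation

**Theorem 2.** *Let $L\ge\max\{2,\ln^2(2d)\}$ be an integer, and draw*

$$n\ge C\,d\,L^{2q-1}\ln(dL) \tag{10}$$

*independent uniform samples. With probability at least $1-8e^{-n/1024}$, the following holds for all $Q\in\mathcal Q_d$ and all observations with $|z^i-Q(y^i)|\le\delta$. Every least-squares fit $w\in V_L$ satisfies*

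$$\|Q-w\|_{L^\infty(\Gamma)}\le C\big(e^{-L}+\delta\big)^{c/\ln(2d)}. \tag{11}$$

*The constants depend only on $q,\kappa,r,R$.*

**Proof:** There are at most $J=(dNS)^{2S}$ choices of supports for $\mathbf U$ and $\mathbf V$. For each choice, (8) has $m\le CdL^{2q-1}$ parameters. By Cramer's rule, it is a quotient of polynomials of degree at most $\Delta=3dN+1$ in these parameters. Theorem 1 and Proposition 1 now apply. ∎

For fixed $d$, exact data and large $n$, the largest $L$ allowed by (10) gives (4). Since the functions of $\mathcal Q_d$ are admissible, tensor Chebyshev interpolation gives the rate $\exp(-cn^{1/d})$. Hence (4) improves the exponent as soon as $d\ge2q$.

**Remark 1.** The event in Theorem 2 does not depend on $\ell$. Given the full solutions $u(y^i)$, let $w_\ell$ be the fit for each $\ell$ of norm one, and let $\varepsilon$ be the bound in (11). For each $y$, there is $\tilde u(y)\in X$ with $|\ell(\tilde u(y))-w_\ell(y)|\le\varepsilon$ for all these $\ell$, since $u(y)$ has this property. Any such element satisfies $\|u(y)-\tilde u(y)\|_X\le2\varepsilon$. The same samples therefore determine the whole solution map at the same rate.

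## 4 Inclusions with a prescribed response

The power $2q-1$ in (10) counts the $L^{2q-2}$ entries of a response matrix, each with $L$ Taylor coefficients. A similar count of entries underlies Mandache's instability theorem for the conductivity problem [19]. We now show that this many degrees of freedom can be both produced and observed.

Fix a bounded connected open set $D$ and disjoint sets $D_j\subset D$ with nonempty interiors, satisfying (3). Let $\mathcal Q^*\subset\mathcal Q_d$ be the subclass with this geometry. From now on, constants may depend on the geometry and on $d$. Multiplying $a$ by a constant, we assume $r<1<R$.

We give $X$ the inner product $\langle u,v\rangle=\int\nabla u\cdot\nabla v$. For bounded real functions $\varphi,\mu$, define self-adjoint operators on $X$ by

$$\langle A_\varphi u,v\rangle=\int\varphi\,\nabla u\cdot\nabla v,\qquad\langle S_\mu u,v\rangle=\int\mu\,\partial_1u\,\partial_1v.$$

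Their ranges consist of functions harmonic outside the support of $\varphi$ or $\mu$.

Let $1\le k\le d$. Choose balls $B_0,\dots,B_{k+1}$ with centers $x_j$ and disjoint closures in $D$, such that $B_j\subset D_j$ for $1\le j\le k$. Let $X_j\subset X$ be the closed subspace of functions harmonic in $B_j$. For $\alpha\in\mathbb N_0^q$, let $\Phi_{j,\alpha}\in X_j$ represent the functional

$$\lambda_{j,\alpha}(u):=\partial^\alpha\partial_1u(x_j)/\alpha!,\qquad u\in X_j.$$

Interior estimates give $\|\Phi_{j,\alpha}\|\le C^{|\alpha|+1}$. Moreover, $\Phi_{j,\alpha}$ is harmonic in $D\setminus\overline{B_j}$, since it is orthogonal to the test functions supported there.

Throughout, $L$ is a large integer and $N:=L^{q-1}$.

### 4.1 Transmission between inclusions

We first select $N$ fields that link each ball to the next one and interact with no other selected field.

**Lemma 4.** *There are an integer $K$ with $L\le K\le CL$ and linear maps*

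$$\Phi_j^+\ (0\le j\le k),\qquad\Phi_j^-\ (1\le j\le k+1)$$

*from $\mathbb R^N$ to $\operatorname{span}\{\Phi_{j,\alpha}:|\alpha|\le K\}$, with coefficients bounded by $C^L$, such that $(\Phi_{j+1}^-)^*\Phi_j^+=\mathbf I$. Apart from these products and their adjoints, $(\Phi_i^\pm)^*\Phi_j^\pm=0$ for $i\ne j$ and all choices of signs.*

**Proof:** Choose $K'\le CL$ such that at least $(4k+1)N$ multi-indices $\beta$ satisfy $\beta_1=0$ and $|\beta|\le K'$. Let $\mathbf b$ be a unit vector supported on these indices. Put $w:=\sum b_\beta\Phi_{j,\beta}$ and $W:=\partial_1w$, so that $\|w\|\le C^{K'}$.

Take $\chi\in C_c^\infty(D)$ equal to one near $\overline{B_j}$. Place the origin at $x_j$ and write $x=(x^{(1)},x')$. For $t\in[K',2K']^{q-1}$, the function $P(x):=\exp(|t|x^{(1)}+\mathrm it\cdot x')$ is harmonic. Hence

$$|t|^2\sum_\beta b_\beta\frac{(\mathrm it)^\beta}{\beta!}=\langle w,\partial_1(\chi P)\rangle=\int W\,\Delta(\chi P).$$

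The last integrand is supported in the compact set $Y:=\operatorname{supp}\nabla\chi\subset D\setminus\overline{B_j}$. The coefficients of a polynomial of degree $K'$ are bounded by $C^{K'}$ times its maximum on $[1,2]^{q-1}$. Since $\beta!\le(K')^{|\beta|}$, we deduce that $\sup_Y|W|\ge c^{K'}$.

Let $i\ne j$ and $\tau:=\max_{|\alpha|\le K}|\langle\Phi_{i,\alpha},w\rangle|$. On a small fixed ball around $x_i$, Taylor's formula gives $|W|\le C\tau+C2^{-K}\|w\|$. The set $D\setminus\overline{B_j}$ is connected. Iterating the three-spheres inequality for harmonic functions along chains of balls [20] therefore gives a fixed $\gamma\in(0,1)$ with

$$c^{K'}\le\sup_Y|W|\le C\big(\tau+2^{-K}\|w\|\big)^\gamma\|w\|^{1-\gamma}.$$

If $K\ge L$ is a large enough multiple of $K'$, it follows that $\tau\ge c^L$. Thus each matrix $(\langle\Phi_{i,\alpha},\Phi_{j,\beta}\rangle)_{|\alpha|,|\beta|\le K}$ with $i\ne j$ has at least $(4k+1)N$ singular values of size at least $c^L$.

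We now choose the pairs $(\Phi_j^+,\Phi_{j+1}^-)$ successively. Orthogonality to the earlier maps imposes at most $2kN$ linear conditions on each side. The restricted matrix retains $N$ singular values of size at least $c^L$. The corresponding singular vectors, suitably scaled, define the new pair. ∎

### 4.2 The response of one inclusion

At first order, a perturbation of the coefficient sees only products of derivatives at the same point, as in Calderón's linearization [21]. This provides about $L^q$ degrees of freedom, which is too few when $q\ge3$. We use instead the second-order interaction of two oscillating perturbations.

In the next lemma, $O_*(x)$ denotes a quantity bounded by $M^{CM}x$, with $C$ independent of $K$, $M$ and $h$.

**Lemma 5.** *Let $1\le j\le k$, $M\ge2K+1$, $\nu:=5K+q$ and $0<h\le h_0$, where $h_0\le1$ depends only on $B_j$. There are real functions $\varphi=O_*(1)$ and $\mu_{\alpha\beta}=O_*(h^{-\nu})$, for $|\alpha|,|\beta|\le K$, which are Lipschitz in $B_j$ and vanish outside it, such that*

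$$\langle S_{\mu_{\alpha\beta}}u,v\rangle=O_*(h^{M-\nu}),\qquad\langle S_{\mu_{\alpha\beta}}A_\varphi u,v\rangle=\lambda_{j,\alpha}(u)\lambda_{j,\beta}(v)+O_*(h^{M-\nu}) \tag{12}$$

*for all $u,v\in X_j$ of norm at most one.*

**Proof:** Place the origin at $x_j$, and let $B'$ be the concentric ball of half the radius. All derivatives of $u$ and $v$ of orders between $1$ and $4M$ are $O_*(1)$ on $B'$.

*Step 1: the oscillating field.* Let $Z:=h^2\{1,\dots,M+3\}^q$, $\xi_z:=z/|z|^2$ and

$$\varphi:=\mathbf 1_{B_j}\sum_{z\in Z\cup(-Z)}e^{\mathrm i\xi_z\cdot x}.$$

We have $|\xi_z-\xi_{z'}|=|z-z'|/(|z||z'|)$. Hence these frequencies, and their nonzero differences, have length at least $c/(Mh)^2$.

The function $W_z:=-\frac12\sum_{l=1}^M(2\mathrm iz\cdot\nabla)^lu$ is harmonic in $B_j$, and a telescoping sum gives

$$\Delta(e^{\mathrm i\xi_z\cdot x}W_z)=\operatorname{div}(e^{\mathrm i\xi_z\cdot x}\nabla u)-\tfrac12|z|^{-2}e^{\mathrm i\xi_z\cdot x}(2\mathrm iz\cdot\nabla)^{M+1}u.$$

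The last term is $O_*(h^{2M-2})$ on $B'$, and the gradient of $e^{\mathrm i\xi_z\cdot x}W_z$ is $O_*(1)$ there. Since $\Delta A_\varphi u=\operatorname{div}(\varphi\nabla u)$, solving a Dirichlet problem in $B'$ for the last terms yields

$$\partial_1A_\varphi u=\sum_{z\in Z\cup(-Z)}e^{\mathrm i\xi_z\cdot x}V_z+H+\mathcal R\quad\text{in }B',\qquad V_z:=\Big(\frac{\mathrm iz_1}{|z|^2}+\partial_1\Big)W_z. \tag{13}$$

Here $H$ is harmonic, $\|H\|_{L^2(B')}=O_*(1)$ and $\|\mathcal R\|_{L^2(B')}=O_*(h^M)$.

*Step 2: recovering derivatives from the amplitudes.* We claim that

$$\partial^\alpha\partial_1u=\sum_{z\in Z}c_{\alpha,z}V_z,\qquad c_{\alpha,z}=O_*(h^{-2|\alpha|}),\qquad|\alpha|\le2K, \tag{14}$$

with coefficients independent of $u$.

Put $l:=|\alpha|+1$. We use the Fischer inner product $[p,p']:=p(\partial_z)p'(0)$ on real polynomials in $z$. Multiplication by $z_1$ has adjoint $\partial_{z_1}$, and multiplication by $|z|^2$ has adjoint $\Delta$.

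Let $p$ be the orthogonal projection of $z^\alpha z_1$ onto the harmonic polynomials. It differs from $z^\alpha z_1$ by a multiple of $|z|^2$, so $p(\nabla)u=\partial^\alpha\partial_1u$. Define

$$P(z):=\int_0^{z_1}p(t,z')\,dt+g(z'),\qquad\Delta g=-\partial_{z_1}p(0,z'),$$

where $z'=(z_2,\dots,z_q)$ and $g$ has minimal norm. Then $P$ is harmonic and homogeneous of degree $l+1$, and $\partial_{z_1}P=p$. Multiplication by $|z'|^2$ does not decrease the Fischer norm, so its adjoint has a right inverse of norm at most one. The coefficients of $P$ are therefore $O_*(1)$.

The function $|z|^2V_z=(\mathrm iz_1+|z|^2\partial_1)W_z$ is a polynomial in $z$ of degree at most $M+2$. Since $P$ is harmonic,

$$P(\partial_z)\big(|z|^2V_z\big)\big|_{z=0}=\mathrm i\,p(\partial_z)W_z\big|_{z=0}=-\tfrac{\mathrm i}2(2\mathrm i)^l\,l!\,p(\nabla)u.$$

Lagrange interpolation on $Z$ expresses the left side through the values $|z|^2V_z$, with weights $O_*(h^{-2(l+1)})$. This proves (14).

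*Step 3: the second perturbation.* Let $\omega_0$ be the multiple of $(1-|x|^2)_+^{2M+1}$ with integral one, and put

$$\omega(x):=\sum_{l=1}^M(-1)^{l-1}\binom Ml\Big(\frac M{lh}\Big)^q\omega_0\Big(\frac{Mx}{lh}\Big).$$

This function is supported in $|x|\le h$ and has integral one. Its moments of orders $1,\dots,M-1$ vanish, and $\partial^\gamma\omega=O_*(h^{-q-|\gamma|})$ for $|\gamma|\le2M$. We take $h_0$ at most half the radius of $B'$, and define

$$\mu_{\alpha\beta}:=\frac{(-1)^{|\beta|}}{\alpha!\,\beta!}\operatorname{Re}\sum_{\gamma\le\beta}\binom\beta\gamma(\partial^{\beta-\gamma}\omega)\sum_{z\in Z}c_{\alpha+\gamma,z}\,e^{-\mathrm i\xi_z\cdot x}.$$

It is $O_*(h^{-\nu})$.

Insert this expression and (13) in $\int\mu_{\alpha\beta}\,\partial_1A_\varphi u\,\partial_1v$. By (14), integration by parts and the Leibniz rule, the terms in which the frequencies cancel add up to

$$\frac1{\alpha!\,\beta!}\int\omega\,\partial^\alpha\partial_1u\,\partial^\beta\partial_1v=\lambda_{j,\alpha}(u)\lambda_{j,\beta}(v)+O_*(h^M).$$

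The term containing $\mathcal R$ is $O_*(h^{M-\nu})$. Every other term has a frequency of length at least $c/(Mh)^2$. Each integration by parts gains $h^2$ from the frequency and loses at most $h^{-1}$ from $\omega$. After $M$ integrations, these terms are $O_*(h^{M-\nu})$. The same argument proves the first estimate in (12), where no frequencies cancel. ∎

### 4.3 Products of matrices

It remains to produce a nonlinear dependence on $y_j$ with an affine coefficient. We use the classical lamination formula [22]. Suppose that $a(x,t)$ is bounded above and below by positive constants, $1$-periodic in $t$, and piecewise continuous. As $\epsilon\to0$, the solutions with coefficient $a(x,x^{(1)}/\epsilon)$ converge weakly in $X$ to the solution with a diagonal matrix coefficient. Its first entry is the harmonic mean of $a(x,\cdot)$, and its other entries are the arithmetic mean.

Fix $0<b<1$ with $r\le(1-b)^2$ and $(1+b)^2\le R$. For $1\le i,l\le L$ and $|t|\le1$, put

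$$\beta_i:=\frac{b^2i}L,\qquad g_i(t):=\frac{\beta_it^2}{1-\beta_it^2},\qquad G_l(t):=\frac{t^{2l}}{\prod_{i=1}^L(1-\beta_it^2)}.$$

Partial fractions give

$$G_l=\sum_{i=1}^L\beta_i^{-l}\prod_{i'\ne i}(1-i'/i)^{-1}\,g_i, \tag{15}$$

with coefficients bounded by $L^{CL}$.

Let $P=(P_{j,l})_{j\le k,\,l\le L}$ be a family of real $N\times N$ matrices. We write $P_j(y_j):=\sum_lG_l(y_j)P_{j,l}$, and denote by $|P_j|$ the largest modulus of an entry of $P_{j,1},\dots,P_{j,L}$. For $e\in\{0,1\}^k$, let $eP:=(e_jP_{j,l})$.

**Proposition 2.** *For every large $L$, there are a number $\lambda\ge L^{-CL}$ and functions $Q_{t,P}\in C(\Gamma)$, indexed by $t\in\{0,1\}^k$ and $\max_j|P_j|\le1$, with the following properties.*

*(a) Each map $P\mapsto Q_{t,P}$ is smooth, with second derivative bounded by $L^{CL}$. It is a uniform limit of continuous maps into $\mathcal Q^*$ whose values at $y=0$ do not depend on $P$.*

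*(b) For all $y\in\Gamma$,*

$$\Big|\sum_{t,e\in\{0,1\}^k}(-1)^{|t|+|e|}Q_{t,eP}(y)-\lambda\big(P_k(y_k)\cdots P_1(y_1)\big)_{11}\Big|\le\lambda L^{-L}\prod_{j=1}^k|P_j|. \tag{16}$$

**Proof:** *Step 1: a multilinear identity.* Apply Lemma 5 in each of $B_1,\dots,B_k$, with $K$ from Lemma 4 and $M:=k\nu+K\le CL$. Let $\varphi_j$ be the function obtained in $B_j$. By (12), a linear combination $\mu_j(x,y_j)$ of the $\mu_{\alpha\beta}$, depending linearly on $P_j(y_j)$, satisfies

$$S_{\mu_j}\approx0,\qquad S_{\mu_j}A_{\varphi_j}+A_{\varphi_j}S_{\mu_j}\approx T_j:=\Phi_j^+P_j(y_j)(\Phi_j^-)^*+\Phi_j^-P_j(y_j)^T(\Phi_j^+)^*. \tag{17}$$

Here $\approx$ means that the bilinear forms on $X_j$ differ by at most $L^{CL}h^{M-\nu}|P_j|$. On all of $X$, the operators in (17) have norm at most $L^{CL}h^{-\nu}|P_j|$.

Let $f_0:=\Phi_0^+\mathbf e_1$ and $\ell_0:=\Phi_{k+1}^-\mathbf e_1$. Let $\Sigma(y)$ be the sum of $\langle\ell_0,O_{2k}\cdots O_1f_0\rangle$ over all orderings $O_1,\dots,O_{2k}$ of the operators $A_{\varphi_j},S_{\mu_j}$.

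The functions $f_0,\ell_0$, and the ranges of all operators attached to other balls, lie in $X_j$. By (17), we may therefore discard the orderings in which some $S_{\mu_j}$ is not adjacent to $A_{\varphi_j}$. In the remaining sum, we replace the pairs by the $T_j$, one at a time. The total error is at most $L^{CL}h^{M-k\nu}\prod|P_j|$.

By Lemma 4, the only ordering of the $T_j$ that contributes is $T_k\cdots T_1$. Since $M-k\nu=K\ge L$, choosing $h$ to be a sufficiently large negative power of $L$ gives

$$\big|\Sigma(y)-\big(P_k(y_k)\cdots P_1(y_1)\big)_{11}\big|\le\tfrac12L^{-L}\prod_j|P_j|. \tag{18}$$

*Step 2: affine coefficients.* By (15), $\mu_j=\sum_ig_i(y_j)\mu_{j,i}(x)$. The functions $\mu_{j,i}$ are linear in $P$ and bounded by a number $\Theta=L^{CL}$. For a small $\eta>0$, put

$$\bar a:=1+\eta\sum_jt_j\varphi_j,\qquad\theta_{j,i}:=\eta(\Theta-\mu_{j,i})/\bar a\quad\text{in }B_j.$$

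Divide $[0,1)$ into $2L$ equal intervals, labelled by $(i,\pm)$. Let $\pi_j(x,\cdot)$ be the $1$-periodic function equal to $\pm\sqrt{\beta_i}$ on the initial part of length $\theta_{j,i}(x)/2$ of the interval $(i,\pm)$, and zero elsewhere. Set

$$\psi_j(x):=\mathbf 1_{B_j}(x)\,\bar a(x)\,\pi_j(x,x^{(1)}/\epsilon)\quad(j\le k),\qquad\psi_j:=0\quad(j>k).$$

Take $f$ and $\ell$ represented by $f_0/\|f_0\|$ and $\ell_0/\|\ell_0\|$. For $\eta\le L^{-CL}$, these data are well defined and satisfy (2). They give a function $Q^\epsilon_{t,P}\in\mathcal Q^*$, whose value at $y=0$ does not depend on $P$.

For fixed $L$, the $\theta_{j,i}$ are uniformly Lipschitz in $B_j$. For small $\epsilon$, the functions $x^{(1)}/\epsilon-\theta_{j,i}(x)/2$ therefore have slope comparable to $1/\epsilon$ in the first coordinate. It follows that $(P,y)\mapsto a(\cdot,y)\in L^1(D)$ is Lipschitz, uniformly in small $\epsilon$.

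By Meyers' interior estimate [23], the gradients of the primal and adjoint solutions are uniformly bounded in $L^p(B_1\cup\dots\cup B_k)$ for some $p>2$. Hence $Q^\epsilon_{t,P}(y)$ is equicontinuous in $(P,y)$. By the lamination formula it converges pointwise, and thus uniformly, to a limit $Q_{t,P}(y)$.

*Step 3: the mixed difference.* In $B_j$, the arithmetic mean of the coefficient is $\bar a$, and its harmonic mean is $\bar a/(1+\sum_i\theta_{j,i}g_i(y_j))$. Consequently,

$$\|f_0\|\,\|\ell_0\|\,Q_{t,eP}(y)=\mathcal H(\eta,\eta t,\eta e),$$

where

$$\mathcal H(\eta_0,\tau,\sigma):=\Big\langle\ell_0,\Big(I+\sum_j\tau_jA_{\varphi_j}+\sum_jS_{m_j}\Big)^{-1}f_0\Big\rangle,$$

$$m_j:=-\frac{\gamma_j}{1+\gamma_j/(1+\tau_j\varphi_j)},\qquad\gamma_j:=\mathbf 1_{B_j}\Big(\eta_0\Theta\sum_ig_i(y_j)-\sigma_j\mu_j\Big).$$

The function $\mathcal H$ is holomorphic and bounded by $2\|f_0\|\|\ell_0\|\le C^L$ on a polydisc of radius $L^{-CL}$. This remains true jointly in complex $P$ with $|P_j|\le2$, so Cauchy's estimates complete the proof of (a).

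At $\eta_0=0$ we have $m_j=\sigma_j\mu_j+O(\sigma_j^2)$. The Neumann series then shows that

$$\partial_{\tau_1}\cdots\partial_{\tau_k}\partial_{\sigma_1}\cdots\partial_{\sigma_k}\mathcal H(0)=\Sigma(y).$$

The alternating sum of the values $\mathcal H(\eta,\eta t,\eta e)$ is the integral of this mixed derivative over $[0,\eta]^{2k}$, at $\eta_0=\eta$. Cauchy's estimates, with radius $L^{-CL}/|P_j|$ in $\sigma_j$, show that it differs from $\eta^{2k}\Sigma(y)$ by at most $L^{CL}\eta^{2k+1}\prod|P_j|$.

Choose $\eta=L^{-C'L}$ with $C'$ large, and put $\lambda:=\eta^{2k}/(\|f_0\|\|\ell_0\|)$. Together with (18), this proves (16). ∎

## 5 Optimality of the convergence rates

For $\mathbf l\in\{1,\dots,L\}^k$, put $G_{\mathbf l}(y):=\prod_{j\le k}G_{l_j}(y_j)$. These functions are distinct monomials of degree at most $2L$ in each variable, divided by a common denominator with values in $(0,1]$. Hence, with $|p|$ the Euclidean norm,

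$$\Big\|\sum_{\mathbf l}p_{\mathbf l}G_{\mathbf l}\Big\|_{L^2(\rho)}\ge c^L|p|. \tag{19}$$

A product of $2q-1$ matrices of size $L^{q-1}$ can represent any such sum, with all its coefficients in the middle factor. This elementary property of the tensor train format [24] leads to the next lemma.

**Lemma 6.** *Let $k:=\min\{d,2q-1\}$. For every large $L$, there are $m\ge(L/4)^k$ and a continuous map $F$ from the unit ball of $\mathbb R^m$ into $\mathcal Q^*\subset C(\Gamma)$, such that $F(p)(0)$ does not depend on $p$ and*

$$\|F(p)-F(p')\|_{L^2(\rho)}\ge L^{-CL}\qquad\text{whenever }|p-p'|\ge L^{-L}. \tag{20}$$

**Proof:** Let $j_*:=\lceil k/2\rceil$, so that $j_*-1$ and $k-j_*$ are at most $q-1$. For each length up to $q-1$, identify the words of that length over $\{1,\dots,L\}$ with distinct basis vectors of $\mathbb R^N$. The empty word corresponds to $\mathbf e_1$.

For $j<j_*$, let $P_{j,l}$ append the letter $l$ to words of length $j-1$. For $j>j_*$, let $P_{j,l}^T$ append it to words of length $k-j$. Placing the entries of $p\in\mathbb R^{L^k}$ in the corresponding positions of the matrices $P_{j_*,l}$ gives

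$$\big(P_k(y_k)\cdots P_1(y_1)\big)_{11}=\sum_{\mathbf l}p_{\mathbf l}G_{\mathbf l}(y).$$

Let $\Lambda_{t,e}$ be the derivative of $p\mapsto Q_{t,eP}$ at $p=0$. By (16) and (19),

$$\Big\|\sum_{t,e}(-1)^{|t|+|e|}\Lambda_{t,e}p\Big\|_{L^2(\rho)}\ge\tfrac12\lambda c^L|p|.$$

One of the $4^k$ maps $\Lambda_{t,e}$ must have at least $L^k/4^k$ singular values of size at least $\sigma:=4^{-k}\lambda c^L/2$. Otherwise, a nonzero vector orthogonal to all the corresponding singular vectors would contradict the last inequality.

Fix this pair $(t,e)$, and restrict $p$ to the span of its large singular vectors. By Proposition 2(a), on a ball of radius $L^{-CL}$ the images of $p$ and $p'$ are at distance at least $\sigma|p-p'|/2$. Rescale this ball to radius one, and replace the map by a sufficiently close continuous map into $\mathcal Q^*$, as provided by Proposition 2(a). This gives (20). ∎

**Theorem 3.** *Fix a geometry as in §4, and let $k:=\min\{d,2q-1\}$. The following hold, with constants depending on the geometry and on $d,q,r,R$.*

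*(i) For any $n\ge2$ points of $\Gamma$, there are $Q,Q'\in\mathcal Q^*$ that agree at these points and satisfy*

$$\|Q-Q'\|_{L^2(\rho)}\ge\exp(-Cn^{1/k}\ln n).$$

*(ii) Let $A\ge1$, and let $\varepsilon$ be small. Suppose that a deterministic algorithm chooses its points adaptively, reads each value rounded to a multiple of $\varepsilon^A$, and has $L^2(\rho)$ error at most $\varepsilon$ on $\mathcal Q^*$. Then its worst-case number of evaluations is at least*

$$\frac cA\Big(\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\Big)^k.$$

*(iii) Every linear space $W\subset L^2(\rho)$ of dimension $n\ge2$ satisfies*

$$\sup_{Q\in\mathcal Q^*}\ \inf_{v\in W}\|Q-v\|_{L^2(\rho)}\ge\exp(-Cn^{1/d}\ln n).$$

**Proof:** (i) Choose a large $L\le Cn^{1/k}$ with $m>n$ in Lemma 6. As in the theory of nonlinear widths [25], apply the Borsuk–Ulam theorem to $p\mapsto(F(p)(y^i))_{i\le n}$. It gives a unit vector $p$ such that $F(p)$ and $F(-p)$ have the same data. The claim follows from (20).

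(ii) Take the largest $L$ for which the bound in (20) exceeds $2\varepsilon$. Then $L\ln L$ is comparable to $\ln(1/\varepsilon)$. The unit ball of $\mathbb R^m$ contains at least $L^{Lm}$ points at mutual distances at least $L^{-L}$. Their images under $F$ must give different sequences of readings. The class is uniformly bounded, so $n$ evaluations allow at most $(C\varepsilon^{-A})^n$ sequences. Thus $n\ge cm/A$.

(iii) Apply Proposition 2 with $k$ replaced by $d$, and with a large $L\le Cn^{1/d}$ such that $L^d>n$. Let $\varepsilon$ be the supremum in question. Taking $P_j(y_j)=G_{l_j}(y_j)\mathbf I$ in (16) shows that each $G_{\mathbf l}$ is within $4^d\varepsilon/\lambda+L^{-L}$ of $W$. There is a unit vector $p$ for which $\sum p_{\mathbf l}G_{\mathbf l}$ is orthogonal to $W$. By (19),

$$c^L\le L^{d/2}\big(4^d\varepsilon/\lambda+L^{-L}\big),$$

and hence $\varepsilon\ge L^{-CL}$. ∎

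We finally let the number of inclusions vary. Let $n(\varepsilon,d)$ be the smallest number of prescribed points from whose exact values every $Q\in\mathcal Q_d$ can be recovered with uniform error at most $\varepsilon$.

**Corollary 1.** *There are $c,C,\varepsilon_0>0$, depending only on $q,\kappa,r,R$, such that for $d\ge2q-1$ and $\varepsilon\le\min\{\varepsilon_0,d^{-2}\}$,*

$$c\,d\Big(\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\Big)^{2q-1}\le n(\varepsilon,d)\le C\,d\,\big(\ln d\,\ln(1/\varepsilon)\big)^{2q-1}\ln\big(d\ln(1/\varepsilon)\big).$$

**Proof:** The upper bound is Theorem 2 with $L=\lceil C\ln(2d)\ln(1/\varepsilon)\rceil$.

For the lower bound, fix a geometry with $2q-1$ inclusions. Let $F$ be its map from Lemma 6, with the largest $L$ for which the bound in (20) exceeds $2\sqrt\varepsilon$.

Definition 1 allows disconnected domains. Take $d':=\lfloor d/(2q-1)\rfloor$ distant translates of this geometry, and place the remaining inclusions, with $\psi_j=0$, in a further component. Dividing $f$ and $\ell$ by $\sqrt{d'}$ in each translate shows that $\mathcal Q_d$ contains the functions

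$$\frac1{d'}\sum_{i=1}^{d'}F(p_i)(y_{(i)}),\qquad\max_i|p_i|\le1,$$

where the $y_{(i)}$ are disjoint groups of variables.

If $n<d'm$, the Borsuk–Ulam theorem gives two antipodal parameters with $\max_i|p_i|=1$ and the same data. Choose $i$ with $|p_i|=1$, and set the other groups of variables to zero. Since $F(p)(0)$ does not depend on $p$, the two functions differ in the uniform norm by more than $2\sqrt\varepsilon/d\ge2\varepsilon$. Hence $n(\varepsilon,d)\ge d'm$. ∎

## 6 Conclusion

For linear quantities of interest of affine diffusion problems with $d$ separated inclusions, the optimal worst-case convergence exponent from $n$ prescribed evaluations is $1/\min\{d,2q-1\}$. Fixed linear spaces are limited to $1/d$. When $d\ge2q-1$, the optimal exponent is attained by unweighted least squares with independent uniform samples, over the rational family (8). The number of samples exceeds the number of parameters of this family only by a logarithmic factor.

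Several questions remain open. The upper and lower bounds differ by logarithmic factors. We have no efficient algorithm for the minimization (5), and the estimate (11) depends on the noise only through a Hölder exponent. The upper bound does not cover touching inclusions, and narrower classes, such as homogeneous discs, may admit faster rates.
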